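# How many views does convex 2D/3D point-set registration need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noiseless images are needed for the convex relaxation of 2D/3D point-set registration to recover the pose. In this relaxation the rotation ranges over $\mathrm{conv}(\mathbb{SO}(3))$ and the correspondences over doubly stochastic matrices. The published answer is two, for every generic point cloud. We show that this is false: every finite set of views fails on an open set of clouds. For $m$ points sampled from any distribution that has finite fourth moments and gives no mass to planes, $N\gg\sqrt m$ equally spaced views suffice. For points sampled from a sphere, the least number of fixed views is $(\frac\pi2+o(1))\sqrt{m/(2\log\log m)}$. This follows from a limit theorem for the whole optimal set, which is asymptotically a Stolz region in a disk. In contrast, two views suffice for generic clouds if the second is chosen after the first image is seen.

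## I. Introduction

Registering a 3D model to its 2D projections means finding a rotation together with one matching of points for each image. Khoo and Kapoor [1] replaced both kinds of unknown by their convex hulls, using the semidefinite description of $\mathrm{conv}(\mathbb{SO}(3))$ from [2]. They called the resulting program `conreg1`. Theorem 2 of [1] asserts that, from two noiseless images of any $m\ge4$ generic points, the ground truth is its only minimizer. The program accepts any number of images, and in X-ray imaging each one has a cost. We ask what further images contribute, and how many the relaxation needs.

Other exactness results concern different settings. For two clouds of the same dimension, Dym and Lipman [3] prove exact recovery for a lifted relaxation. They also point out that the convex hull relaxation fails on centered clouds, a degenerate case that [1] excludes. Thresholds are known for $\mathrm{conv}(\mathbb{SO}(d))$ with given but corrupted correspondences [4], and for doubly stochastic relaxations of graph alignment [5]. Bhattacharjee, Campbell and Shome [6] show that moments of one perspective image determine the pose of almost every model with at least twenty points. Their method is nonconvex. We know of no earlier counterexample to [1, Theorem 2], and of no lower bound that grows with $m$ on the number of views needed by such a relaxation.

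Our analysis uses the classical link between doubly stochastic matrices and convex order [7]. Convex order in the plane cannot be tested on one-dimensional projections alone [8]. The main work is therefore to control all convex functions, in all views at once, with a sharp constant.

### A. Our contributions

**Fixed and adaptive views:** For a given centroid, a set of views recovers almost every shape if and only if one of its image planes contains the centroid. Thus no fixed finite set of views works for all generic clouds, while two adaptively chosen views do.

**A general upper bound:** A sweep of $5/\beta$ equally spaced views is exact, where $\beta$ measures how far the centroid direction is from a principal axis of the cloud. For random clouds, $N\gg\sqrt m$ views suffice.

**A sharp threshold:** For points on a sphere we find the limiting shape of the optimal set. It gives the optimal number of views with its constant, and the success probability of random views. It also shows that the general upper bound is optimal up to a factor of order $\sqrt{\log\log m}$.

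Sections II and III fix the notation and the problem. Section IV reduces the optimal set to a subset of a disk. Section V proves the recovery theorems, with the probabilistic estimates deferred to the appendices.

## II. Notation

We write $X_j$ for the $j$-th column of $X$, $\|\cdot\|$ for the operator norm, and $\|A\|_{2,1}=\sum_j|A_j|$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\mathrm{Re}(\bar xy)$. The closed unit disk is $\mathbb D$, and $B(x,r)$ is the disk with center $x$ and radius $r$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. We set
$$L=\log\log m,\qquad \theta=\sqrt{2L/m}.$$

## III. Problem statement

A *view* is a unit vector $v\in\mathbb R^3$. Its image plane is $v^\perp$ and its projection is $\Psi_v=I_3-vv^T$. Let $V$ be a finite set of views, and let $X\in\mathbb R^{3\times m}$ be the model. Each image is a complete, noiseless, permuted projection of the rotated model. By the change of variables in [1, Lemma 1], we may take the true rotation and permutations to be identities. The program is then
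$$(\texttt{conreg1})\qquad \min_{R,\,(P_v)}\ \sum_{v\in V}\|\Psi_vRX-\Psi_vXP_v\|_{2,1},$$
where $R\in\mathrm{conv}(\mathbb{SO}(3))$ and each $P_v$ is doubly stochastic. Its optimal value is zero. Its domain is the convex hull of the domain of the original problem, so no valid convex constraint in the same variables can tighten it.

We call $V$ *exact* if every minimizer has $R=I_3$. Correspondences are then recovered in every image whose points are distinct, because of the following standard fact:

$(\ast)$ If $p_1,\dots,p_m$ are distinct, $P$ is doubly stochastic and $p_j=\sum_kP(k,j)p_k$ for all $j$, then $P=I_m$.

Indeed, equality holds in Jensen's inequality for $\sum_j|p_j|^2$, so each column of $P$ has a single nonzero entry.

Throughout, $V$ contains two nonparallel views, and the centroid $c$ of $X$ is nonzero.

## IV. Convex relaxation

Put $e=c/|c|$. Write points of $\mathbb R^3$ as $(h,w)\in\mathbb R\times\mathbb C$, where the *height* $h$ is the coordinate along $e$. Then $X_j=(h_j,w_j)$ with $\sum_jw_j=0$. For $z\in\mathbb D$ define $R_z(h,w)=(h,zw)$.

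Let $\mathcal K(v)$ be the set of $z\in\mathbb D$ such that
$$\sum_jF(h_j,zw_j)\le\sum_jF(h_j,w_j)\tag{1}$$
for every convex $F$ that is constant along $v$. This set is compact and convex, and it contains $1$. It does not change if a constant is added to all heights. Put $\mathcal K(V)=\bigcap_{v\in V}\mathcal K(v)$.

**Lemma 1.** *The matrices $R$ occurring in minimizers of* `conreg1` *are exactly the $R_z$ with $z\in\mathcal K(V)$. In particular, $V$ is exact if and only if $\mathcal K(V)=\{1\}$.*

*Proof.* Averaging the columns of $\Psi_vRX=\Psi_vXP_v$ gives $\Psi_vRc=\Psi_vc$. Two nonparallel views give $Rc=c$. Write $R$ as a convex combination of rotations. Since $e^TRe=1$, each of them fixes $e$, so $R=R_z$ with $z\in\mathbb D$. Conversely, every such $R_z$ lies in $\mathrm{conv}(\mathbb{SO}(3))$.

The Sherman–Stein theorem [7] states that points $q_1,\dots,q_m$ have the form $q_j=\sum_kP(k,j)p_k$, with $P$ doubly stochastic, if and only if $\sum_j f(q_j)\le\sum_j f(p_j)$ for all convex $f$. Apply it in each image plane. ∎

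If $v=(v_0,v_1)$ with $v_0\ne0$, the functions in (1) are
$$F(h,w)=f(w-ah),\qquad a=v_1/v_0,\qquad |a|\le1/|\langle v,e\rangle|,\tag{2}$$
with $f$ convex on $\mathbb C$.

The rounding step of [1] sends $R_z$, for $z\neq0$, to $R_{z/|z|}$. Hence if $\mathcal K(V)$ contains a neighborhood of $0$, every rotation about $e$ is the rounding of some minimizer.

## V. Exact recovery

### A. Fixed and adaptive views

**Theorem 1.** *Fix $m\ge4$, $c\ne0$ and $V$.*

*(a) If some $v\in V$ is perpendicular to $c$, then $V$ is exact for every noncoplanar cloud with centroid $c$ and distinct heights.*

*(b) Otherwise there is an open subset of $\mathbb R^{3\times m}$, containing a cloud with centroid $c$, on which $\mathcal K(V)$ contains a neighborhood of $0$.*

*Proof.* (a) Since $e\in v^\perp$, the equation $\Psi_vR_zX=\Psi_vXP_v$ gives $h_j=\sum_kP_v(k,j)h_k$. By $(\ast)$, $P_v=I_m$. Then every $(z-1)w_j$ is parallel to $v$. The $w_j$ span the plane, so $z=1$.

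(b) Let $X^0$ be a noncollinear cloud with centroid $c$, lying in the plane $c+e^\perp$. Let $X$ be near $X^0$, with centroid $c'$, and define $R_z$ using $c'$. For $v\in V$, consider the vectors
$$p_k=\Psi_v(X_k-c'),\qquad q_j=\Psi_vR_z(X_j-c')$$
in $v^\perp$. The matrix $\Gamma=\frac1m\sum_kp_kp_k^T$ is invertible on $v^\perp$, because $v\notin e^\perp$. Define
$$P_v(k,j)=\tfrac1m\,(1+p_k^T\Gamma^{-1}q_j).$$
Its rows and columns sum to one, and $\sum_kP_v(k,j)p_k=q_j$. At $(X,z)=(X^0,0)$ every $q_j$ vanishes and every entry equals $1/m$. So all entries are positive near $(X^0,0)$, and $(R_z,(P_v))$ is a minimizer there. ∎

Every nonempty open set contains clouds with algebraically independent coordinates. Part (b) therefore disproves [1, Theorem 2], for every $m\ge4$ and every pair of views.

The gap is in Appendix A of [1]. From $RX=XP+\eta$ and $\Psi\eta=0$, it concludes that $\Psi R^nX=\Psi XP^n$. But $R^2X=XP^2+\eta P+R\eta$, and $\Psi R\eta$ need not vanish.

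The companion result [1, Theorem 3], for the program `conreg2` with exact correspondences between the two images, remains true. There zero cost forces $P_{12}=I_m$, and the semidefinite constraint then forces $P_1=P_2$. Hence $R_zX=XP_1$, and $(\ast)$ applied to the heights gives $P_1=I_m$ and $z=1$.

Part (a) gives an adaptive scheme. Take any first view $v$. The centroid of its image is $\Psi_vc$. Choose the second view perpendicular to both $v$ and $\Psi_vc$. It is then perpendicular to $c$, so these two views are exact for generic clouds.

### B. Equally spaced views

A *sweep* consists of the views $(\cos\frac{\pi k}N,\sin\frac{\pi k}N,0)$, $1\le k\le N$, in some fixed orthonormal frame. Every direction lies within angle $\pi/(2N)$ of one of its image planes.

Let $\Sigma$ be the covariance matrix of $X$. The component of $\Sigma e$ perpendicular to $e$ is $b=\frac1m\sum_jh_jw_j$. Put $\beta=|b|/\|\Sigma\|$. Since $\Sigma-\frac12\|\Sigma\|I_3$ has norm at most $\frac12\|\Sigma\|$, we have $\beta\le1/2$.

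**Theorem 2.** *Suppose $\beta>0$. If every direction lies within angle $\beta/3$ of some image plane, then $V$ is exact. In particular, every sweep with $N\ge5/\beta$ is exact.*

*Proof.* Scale so that $\|\Sigma\|=1$, and suppose $1\ne z\in\mathcal K(V)$. Let $q(\xi)$ be the variance of the numbers $h_j+\langle\xi,w_j\rangle$. If $(1,\xi)$ lies in an image plane, then (1) gives
$$0\le q(\xi)-q(\bar z\xi)\le2\langle(1-z)b,\xi\rangle+2|1-z||\xi|^2 .$$
So $\xi$ avoids the open disk of radius $\beta/2$ centered at $\xi_0=-\frac{(1-z)b}{2|1-z|}$.

That disk lies in $\{|\xi|\le1/2\}$. There, central projection from the unit sphere to the plane $h=1$ stretches lengths by at most $5/4$. Hence no image plane comes within angle $2\beta/5$ of $(1,\xi_0)$, a contradiction. ∎

The *cloud sampled from $\mu$ at $c$* is $X_j=c+u_j-\bar u$, where $u_1,\dots,u_m$ are independent with law $\mu$ and $\bar u$ is their average.

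**Corollary 1.** *Let $\mu$ have finite fourth moments and give zero mass to every plane. For the cloud sampled from $\mu$ at $c$, a sweep with $N/\sqrt m\to\infty$ is exact w.h.p.*

*Proof.* Write $u=(h,y)$. Up to $O_P(1/m)$, $b$ is an average of $m$ independent copies of $(h-\mathbb Eh)(y-\mathbb Ey)$. This variable has finite variance. It is not constant, since otherwise $\mu$ would be carried by two planes. By the central limit theorem, $N|b|\to\infty$ in probability, while $\|\Sigma\|$ converges to a positive limit. Apply Theorem 2. ∎

### C. The sharp threshold on the sphere

From now on, $X$ is sampled at $c$ from the uniform distribution on the unit sphere. Define
$$\lambda(v)=\frac{|\langle v,e\rangle|}{\theta},\qquad\lambda(V)=\min_{v\in V}\lambda(v),$$
$$D_\lambda=\{z\in\mathbb D:\ 2|1-z|\le\lambda(1-|z|^2)\}.$$
For $\lambda\le1$ we have $D_\lambda=\{1\}$. For $\lambda>1$, $D_\lambda$ is a convex region with a corner at $1$. It is the closure of the Stolz, or Korányi, approach region of function theory [9, §5.4]. It contains $0$ when $\lambda\ge2$, and it tends to $\mathbb D$ as $\lambda\to\infty$.

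**Theorem 3.** *Fix $\varepsilon>0$. W.h.p., the following hold for all sets of views $V$ simultaneously.*

*(a) $V$ is exact if $\lambda(V)\le1-\varepsilon$, and is not exact if $\lambda(V)\ge1+\varepsilon$.*

*(b) The Hausdorff distance between $\mathcal K(V)$ and $D_{\lambda(V)}$ is at most $\varepsilon$.*

Thus the optimal set asymptotically depends only on the image plane nearest to the centroid direction, however many other views there are. The proof rests on two lemmas.

**Lemma 2.** *Fix $\varepsilon>0$ and $\Lambda<\infty$. W.h.p., $\mathcal K(v)\subset D_{(1+\varepsilon)\lambda(v)}$ for every view with $\lambda(v)\le\Lambda$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Fix $\lambda>1$ and $z\ne0$ with $2|1-z|<\lambda(1-|z|^2)$. W.h.p., $z\in\mathcal K(v)$ for every view with $\lambda(v)\ge\lambda$.*

*Proof.* See Appendices B and C. ∎

*Proof of Theorem 3.* For (a), the first claim follows from Lemma 2, because $(1+\varepsilon)(1-\varepsilon)<1$. For the second, apply Lemma 3 with $\lambda=1+\varepsilon$ and a real $z<1$ close to $1$.

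For (b), note that $\lambda\mapsto D_\lambda$ is increasing and Hausdorff continuous on $[0,\infty]$, with $D_\infty=\mathbb D$. Right continuity follows from compactness. Left continuity holds because, for $\lambda>1$, the points satisfying the strict inequality are dense in $D_\lambda$.

Choose $0=\lambda_0<\dots<\lambda_k=\Lambda$ so that consecutive sets $D_{\lambda_i}$ are within $\varepsilon/2$ of each other, and $D_\Lambda$ is within $\varepsilon/2$ of $\mathbb D$. For each $\lambda_i>1$, apply Lemma 3 to a finite $\varepsilon/2$-net of $D_{\lambda_i}$ consisting of nonzero points that satisfy the strict inequality. Since also $1\in\mathcal K(V)$, every point of $D_{\lambda(V)}$ is within $\varepsilon$ of $\mathcal K(V)$.

Conversely, if $\lambda(V)\le\Lambda$, apply Lemma 2 with a sufficiently small parameter to the view attaining $\lambda(V)$. If $\lambda(V)>\Lambda$, use $\mathcal K(V)\subset\mathbb D$. ∎

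**Corollary 2.** *(a) Uniformly in $N\ge2$, a set of $N$ independent uniform views is exact with probability*
$$1-\exp\Big(-N\sqrt{2\log\log m/m}\Big)+o(1).$$

*(b) Let $N_m$ be the least size of a fixed set of views that, for each $c\ne0$, is exact with probability at least $1/2$. Then*
$$N_m=\Big(\frac\pi2+o(1)\Big)\sqrt{\frac m{2\log\log m}},$$
*and sweeps attain this asymptotically.*

*Proof.* (a) For a uniform view, $|\langle v,e\rangle|$ is uniform on $[0,1]$. So $\mathbb P(\lambda(V)\le s)=1-(1-s\theta)^N$. Apply Theorem 3(a) with $s=1\pm\varepsilon$, and let $\varepsilon\to0$.

(b) By rotation invariance, the probability in Theorem 3 does not depend on $c$. A sweep has $\lambda(V)\le\pi/(2N\theta)$ for every $c$, which gives the upper bound.

Conversely, for large $m$ the zones $\{e:|\langle v,e\rangle|\le(1+\varepsilon)\theta\}$, $v\in V$, must cover the sphere. Each has angular width $2\arcsin((1+\varepsilon)\theta)$. Jiang and Polyanskii [10] proved that zones covering the sphere have total width at least $\pi$. This gives the lower bound. ∎

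## VI. Discussion and Conclusion

The relaxation fixes the centroid, but it remains free to shrink the cloud toward the centroid axis. An image plane containing that axis prevents the shrinkage. Any other image plane can prevent it only by detecting an asymmetry of the cloud. On the sphere the asymmetry is sampling noise, which is present at about $\log m$ scales near the poles. The largest of these fluctuations produces the iterated logarithm, as in the Darling–Erdős theorem [11].

The loss is due to the relaxation and not to the data. Suppose $b\neq0$ and two views form a basis together with $e$. A zero-cost solution of the original problem has $|z|=1$ and preserves $\sum_j|w_j-ah_j|^2$ in both views. This says that $\langle a,(z-1)b\rangle=0$ for two independent vectors $a$, so $z=1$.

Our results concern the set of minimizers, for noiseless data and without feature terms. We do not analyze which minimizer a given solver returns, so there is no conflict with the experiments in [1]. Theorem 3 is asymptotic, and its convergence may be slow. We leave open whether some distribution covered by Corollary 1 needs order $\sqrt m$ views, without the iterated logarithm.

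## Appendix A: Proof of Lemma 2

In the appendices we write $u_j=(h_j,y_j)$ and $w_j=y_j-\bar y$, where $\bar y$ is the average of the $y_j$. The common shift of the heights is irrelevant in (1). Each $h_j$ is uniform on $[-1,1]$. Given the heights, the $y_j$ are independent and uniform on circles of radii $(1-h_j^2)^{1/2}$. We use repeatedly that $|\bar y|=O_P(m^{-1/2})=o_P(\theta)$, and that for unit $\omega\in\mathbb C$,
$$\mathbb E\big[\exp(s\langle\omega,y_j\rangle)\mid h_j\big]\le\exp(s^2|y_j|^2/4).\tag{3}$$

If $\lambda(v)=0$, the proof of Theorem 1(a) gives $\mathcal K(v)=\{1\}$. Otherwise write $v=(v_0,v_1)$ and put $\xi=-v_0v_1/|v_1|^2$. Then $(1,\xi)\perp v$ and $|\xi|=(1+o(1))\lambda(v)\theta$.

Fix a small $\eta>0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1-\eta]$ and to $0$ on $[1,\infty)$. Put
$$d_l=m^{-1/4}(\log m)^l,\qquad0\le l\le\ell=\lfloor\log m/(8L)\rfloor,$$
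so that $d_l\le m^{-1/8}$. For $l\ge1$ choose a convex $\psi_l$ with $\psi_l'(h)=\chi((1-h)/d_l)$, and set
$$g_l(x)=\sum_j\psi_l(h_j+\langle x,w_j\rangle).$$
By (1), every $z\in\mathcal K(v)$ satisfies $g_l(\bar z\xi)\le g_l(\xi)$.

*The Hessians.* Let $A_l=\frac m2\mathbb E[\psi_l''(h_1)|y_1|^2]$. Since $\int\psi_l''=1$ and $1-h^2\le2d_l$ on the support of $\psi_l''$, we have $A_l\le md_l/2$. We claim that w.h.p.
$$\|\nabla^2g_l(x)-A_lI_2\|=o(md_l)\quad\text{uniformly in $l$ and $|x|\le2\Lambda\theta$.}\tag{4}$$
Only points with $1-h_j\le2d_l$ contribute. W.h.p. there are at most $2md_l$ of them for every $l$, and they satisfy $|y_j|\le2\sqrt{d_l}$. Also $\psi_l''=O(d_l^{-1})$ and $\psi_l'''=O(d_l^{-2})$. Hence $\nabla^2g_l(x)$ differs from $\sum_j\psi_l''(h_j)y_jy_j^T$ by $O(m\theta)=o(md_l)$.

The last sum has mean $A_lI_2$, and its entries have variance $O(md_l)$. By Chebyshev's inequality, it deviates by more than $m^{7/8}d_l$ with probability $O(m^{-1/2})$. A union bound proves (4).

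*The gradients.* Put
$$U_l=\sum_{d_{l-1}<1-h_j\le d_l}\psi_l'(h_j)\,y_j .$$
Then
$$\nabla g_l(0)-U_l=\sum_{1-h_j\le d_{l-1}}y_j-\bar y\sum_j\psi_l'(h_j).$$
The first sum has second moment at most $md_{l-1}^2$, so it exceeds $\sqrt m\,d_l$ with probability at most $(\log m)^{-2}$. The second term is $O(md_l|\bar y|)$. Thus w.h.p. $\nabla g_l(0)=U_l+o(\theta md_l)$ for all $l$.

Condition on the heights. The $U_l$ are then independent, and each is a sum of independent rotation-invariant vectors of length at most $2\sqrt{d_l}$. Let $s_l^2$ be the conditional variance of a coordinate of $U_l$. Its mean lies between $(1-\eta-o(1))^2md_l^2/4$ and $md_l^2/4$. By Chebyshev's inequality, w.h.p.
$$(1-2\eta)\sqrt m\,d_l/2\le s_l\le\sqrt m\,d_l\qquad\text{for all }l.$$
For such heights, (3) shows that w.h.p. $|U_l|\le3\theta md_l$ for all $l$.

The Berry–Esseen error for a coordinate of $U_l$ is $O(\sqrt{d_l}/s_l)=O(m^{-3/8})$. So, for each unit $\omega$ and large $m$,
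$$\mathbb P\big(\langle\omega,U_l\rangle\le-(1-\eta)\sqrt{2L}\,s_l\mid\text{heights}\big)\ge(\log m)^{-(1-\eta)}.$$
Since $\ell\,(\log m)^{-(1-\eta)}\to\infty$, w.h.p. this event occurs for some $l$. Apply this to an $\eta$-net of the circle and use the bound on $|U_l|$. We find that w.h.p., for *every* unit $\omega$, there is an $l$ with
$$\langle\omega,\nabla g_l(0)\rangle\le-(1-10\eta)\,\theta md_l/2.\tag{5}$$

*Conclusion.* Let $1\ne z\in\mathcal K(v)$. Choose $l$ by (5), for the direction of $(1-\bar z)\xi$. Integrating $\nabla g_l$ along the segment from $\bar z\xi$ to $\xi$ and using (4) gives
$$0\le-(1-10\eta)\frac{\theta md_l}2|1-z||\xi|+\frac{md_l}4(1-|z|^2)|\xi|^2+o(md_l)|1-z||\xi|^2 .$$
Therefore $2(1-11\eta)|1-z|\le(|\xi|/\theta)(1-|z|^2)$. Taking $\eta$ small proves the lemma. ∎

## Appendix B: Two auxiliary lemmas

**Lemma 4.** *Let $\zeta$ be uniform on the unit circle or on the unit disk, and let $0<\varepsilon<1$. Let $Z$ be a random vector on the same probability space, with $\mathbb EZ=0$ and $|Z|\le\varepsilon/24$. For all convex $f$ and all $z\in\mathbb D$,*
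$$\mathbb Ef((1-\varepsilon)\zeta)\le\mathbb Ef(\zeta+Z),\qquad\mathbb Ef(z\zeta+Z)\le\mathbb Ef((|z|+\varepsilon)\zeta).$$

*Proof.* We first show that
$$\mathbb Ef(Z')\le\mathbb Ef(\zeta+Z'')\tag{6}$$
whenever $Z'$ and $Z''$ have mean zero, $|Z'|\le1/24$ and $|Z''|\le1/4$. Subtract an affine function so that $f\ge f(0)=0$. Let $x$ be a boundary point of $B(0,1/4)$ at which $f$ attains its maximum over that disk.

A subgradient at $x$ is a nonnegative multiple of $x$. So $f\ge f(x)$ on the half-plane beyond the tangent line at $x$. The point $\zeta+Z''$ lies in this half-plane whenever $\langle\zeta,x/|x|\rangle\ge1/2$, which has probability at least $1/6$. On the other hand, $f(Z')\le f(6Z')/6\le f(x)/6$. This proves (6).

For the first inequality, write
$$(1-\varepsilon)\zeta=(1-\varepsilon)(\zeta+Z)+\varepsilon\big(-(1-\varepsilon)Z/\varepsilon\big),$$
and use convexity and (6). For the second, rotation invariance lets us assume $z\ge0$. Write
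$$\frac{z\zeta+Z}{z+\varepsilon}=\frac z{z+\varepsilon}\,\zeta+\frac\varepsilon{z+\varepsilon}\,\frac Z\varepsilon,$$
and use convexity and (6) for the function $f((z+\varepsilon)\,\cdot)$. ∎

Next we partition the sphere. Fix a large integer $J$, and put $\eta=1/J$ and $\delta=\pi/\lceil\pi/(\eta^2\theta)\rceil$. Cut the sphere at the colatitudes $J\delta,(J+1)\delta,\dots,\pi-J\delta$. This produces two *caps* and a sequence of *bands*. We call them *cells* and number them from north to south.

For a band, let $H_i$ and $\rho_i$ be the cosine and sine of its middle colatitude. For a cap, let $H_i=\pm1$ and $\rho_i=\sin J\delta$. Then $\delta\le2\eta\rho_i$ and $\rho_i\ge\eta\theta/2$ for all $i$.

Let $n_i$ be the number of points in cell $i$, and let $\varphi_j$ be the colatitude of $u_j$. Put
$$W(\varphi)=\sum_{\varphi_j\le\varphi}w_j.$$
Let $\zeta_i$ be uniform on the unit circle if cell $i$ is a band, and on the unit disk if it is a cap. Below, $C$ denotes constants independent of $\eta$ and $m$.

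**Lemma 5.** *For each sufficiently small $\eta$, the following hold w.h.p.*

*(a) Every $n_i$ is within a factor $1\pm\eta$ of its mean. A uniformly chosen index $j$ in cell $i$ can be coupled with $\zeta_i$ so that $|w_j-\rho_i\zeta_i|\le C\eta\rho_i$.*

*(b) At every cut $\varphi$,*
$$|W(\varphi)|\le(1+\sqrt\eta)\,\frac{\theta m\sin^2\varphi}4\qquad\text{and}\qquad|W(\varphi)|\le\eta\,m\sin^3\varphi .$$

*Proof.* (a) A band has mean count $m\rho_i\sin(\delta/2)$. For the $r$-th band from the nearest pole, this is at least a constant times $r\eta^4L$. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, except with probability $C\exp(-rL/C_\eta)$, its count is as claimed and the distribution function of its longitudes is within $\eta$ of uniform. These probabilities sum to $o(1)$. The quantile coupling of longitudes then gives $|y_j-\rho_i\zeta_i|\le C\eta\rho_i$.

A cap has mean count of order $\eta^2L\to\infty$, and the density of $y_j/\rho_i$ in it tends to the uniform density on the disk. Divide the disk into finitely many pieces of equal area and diameter at most $\eta$, listed so that consecutive pieces touch. The fraction of points in each piece converges in probability to its share of the area. So w.h.p. the coupling that is monotone along the list moves mass by at most $2\eta$.

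Finally, $|\bar y|=o_P(\theta)$ lets us replace $y_j$ by $w_j$.

(b) Since $\sum_jw_j=0$, by symmetry we may assume $\varphi\le\pi/2$. Put $S(\varphi)=\sum_{\varphi_j\le\varphi}y_j$. By (a),
$$|W(\varphi)-S(\varphi)|\le Cm\sin^2\varphi\,|\bar y|,$$
which is negligible in the first bound. Given the heights, $S$ is a martingale. Doob's inequality gives $\max_\varphi|S(\varphi)|=O_P(\sqrt m)=o_P(\theta m)$. This proves the first bound for $\varphi\ge\eta$.

For $J\delta\le\varphi\le2\eta$, the counts and couplings in (a) imply
$$Q(\varphi):=\sum_{\varphi_j\le\varphi}|y_j|^2\le(1+C\eta)\,m\varphi^4/8 .$$
Condition on heights satisfying these inequalities. By (3) and Doob's inequality, for unit $\omega$,
$$\mathbb P\Big(\max_{\varphi'\le\varphi}\langle\omega,S(\varphi')\rangle\ge x\Big)\le\exp(-x^2/Q(\varphi)).$$
For $x=(1+\sqrt\eta/4)\,\theta m\varphi^2/4$, the right side is at most $(\log m)^{-1-\sqrt\eta/4}$. Take a union bound over an $\eta$-net of directions $\omega$ and over the $O_\eta(\log m)$ values $\varphi=J\delta(1+\eta)^l\le2\eta$. Passing from these to all directions and all cuts costs a factor $1+C\eta$. This proves the first bound.

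The first bound implies the second when $\sin\varphi\ge\theta/\eta$. The number of remaining cuts is bounded in terms of $\eta$. At each of them, second moments give $|W(\varphi)|=O_P(\sqrt m\,\varphi^2)$. This is $o_P(m\varphi^3)$, because $\sqrt m\,\varphi\to\infty$. ∎

## Appendix C: Proof of Lemma 3

Constants $C$ may now depend on $z$ and $\lambda$, but not on $\eta$, $m$, the view or the test function. We work on the event of Lemma 5, with $\eta$ small. The argument is deterministic on this event.

By (2), we must show that
$$\sum_jf(q_j)\le\sum_jf(p_j),\qquad p_j=w_j-ah_j,\quad q_j=zw_j-ah_j,\tag{7}$$
for all $|a|\le1/(\lambda\theta)$ and all convex $f$. By mollification we may assume that $f$ is smooth.

*Step 1: Replacing cells by circles and disks.* In cell $i$ we have $|a||h_j-H_i|\le C\eta\rho_i$. Let $\hat p_i$ and $\hat q_i$ be the averages of $p_j$ and $q_j$ over the cell. By Lemma 5(a), both are within $C\eta\rho_i$ of $o_i=-aH_i$.

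Put $\kappa=1-\sqrt\eta$ and $\tau=(|z|+\sqrt\eta)/\kappa$, so that $|z|<\tau<\kappa$. For $\tau\le t\le\kappa$, define
$$x_i(t)=\hat q_i+\frac{t^2-\tau^2}{\kappa^2-\tau^2}\,(\hat p_i-\hat q_i),$$
$$\Phi_i(t)=\begin{cases}\mathbb Ef(x_i(t)+t\rho_i\zeta_i)&\text{for a band,}\\ \mathbb Ef(x_i(t)+\kappa t\rho_i\zeta_i)&\text{for a cap.}\end{cases}$$
Apply Lemma 4 in each cell with $\varepsilon=\sqrt\eta$. Since averages of a convex function over concentric circles or disks increase with the radius, we get
$$\sum_{j\text{ in cell }i}f(p_j)\ge n_i\Phi_i(\kappa),\qquad\sum_{j\text{ in cell }i}f(q_j)\le n_i\Phi_i(\tau).$$
It therefore suffices to prove $\sum_in_i\Phi_i'(t)\ge0$ for each $t$. Fix $t$, and put $\gamma=2t/(\kappa^2-\tau^2)$.

*Step 2: Averages of the gradient.* Let $G(x,r)$ be the average of $\nabla f$ over $B(x,r)$, and let $M(B)=\int_B\Delta f$. Convexity gives $\|\nabla^2f\|\le\Delta f$. Differentiating $G$ along a segment in $(x,r)$ therefore yields
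$$|G(x,r)-G(x',r')|\le\frac{(|x-x'|+|r-r'|)\,M(B)}{\pi\min(r,r')^2}\tag{8}$$
whenever a disk $B$ contains both $B(x,r)$ and $B(x',r')$.

The average of $\nabla f$ over the circle $\partial B(x,r)$ equals $G+\frac r2\partial_rG$. So it is within $M(B(x,r))/(2\pi r)$ of $G(x,r)$. By the divergence theorem, the derivative in $r$ of the average of $f$ over this circle is $M(B(x,r))/(2\pi r)$.

For a band, define
$$B_i=B(x_i(t),t\rho_i),\quad M_i=M(B_i),\quad\mathcal E_i=\frac{n_iM_i}{2\pi t},\quad G_i=G(o_i,\kappa t\rho_i).$$
For a cap, define $G_i=G(x_i(t),\kappa t\rho_i)$.

In adjacent cells, these centers and radii differ by at most $C\eta\rho_i$, which is much less than the margin $\sqrt\eta\,t\rho_i$. So for each band, $B_i$ contains the three disks defining $G_{i-1}$, $G_i$ and $G_{i+1}$. In particular, the average of $\nabla f$ over $\partial B_i$ is within $CM_i/\rho_i$ of $G_i$. Since $|\hat p_i-\hat q_i|\le C\eta\rho_i$, every band satisfies
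$$n_i\Phi_i'(t)\ge(1-C\eta)\,\mathcal E_i+\gamma\,\langle G_i,\ n_i(\hat p_i-\hat q_i)\rangle .$$
For a cap, the same inequality holds without the term in $\mathcal E_i$, because the derivative in the radius is nonnegative.

*Step 3: Summation by parts.* Let $W_i$ be the value of $W$ at the cut between cells $i$ and $i+1$. Then $n_i(\hat p_i-\hat q_i)=(1-z)(W_i-W_{i-1})$, where $W$ vanishes at both poles. Hence
$$\sum_in_i\Phi_i'(t)\ge(1-C\eta)\sum_{\text{bands}}\mathcal E_i-\sum_{\text{cuts}}\gamma\,|1-z|\,|W_i|\,|G_i-G_{i+1}|.\tag{9}$$

Consider a cut between two bands. We have $|o_i-o_{i+1}|\le(1+C\eta)|a|\delta\rho_i$ and $|\rho_i-\rho_{i+1}|\le\delta$. So (8) gives
$$|G_i-G_{i+1}|\le(1+C\sqrt\eta)\,\frac{\delta\,(|a|\rho_i+1)\,M_i}{\pi t^2\rho_i^2}.$$
The two bounds in Lemma 5(b), together with $|a|\le1/(\lambda\theta)$, give
$$|W_i|\,(|a|\rho_i+1)\le(1+C\sqrt\eta)\,\frac{m\rho_i^3}{4\lambda}.$$
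Moreover, $n_i\ge(1-C\eta)m\delta\rho_i/2$ and $\gamma\le(1+C\sqrt\eta)\,2t/(1-|z|^2)$. The term of this cut in (9) is therefore at most
$$(1+C\sqrt\eta)\,\Theta\,\mathcal E_i,\qquad\text{where}\quad\Theta=\frac{2|1-z|}{\lambda(1-|z|^2)}<1 .$$

Now consider a cut between a cap and its neighboring band $i$. By (8), the two values of $G$ differ by at most $C\eta M_i/\rho_i$. By Lemma 5(b), $|W|\le C\eta m\rho_i^3$ at this cut. Here $\rho_i\le2\delta/\eta$, so $n_i\ge\eta m\rho_i^2/C$. The term of this cut is thus at most $C\eta\,\mathcal E_i$.

Each band is charged for at most one cut between bands and at most one cut next to a cap. Altogether,
$$\sum_in_i\Phi_i'(t)\ge\big(1-\Theta-C\sqrt\eta\big)\sum_{\text{bands}}\mathcal E_i\ge0$$
once $\eta$ is small in terms of $z$ and $\lambda$. This proves (7). ∎
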